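# Learning Ratio Cuts without Learning the Kernel: A Polynomial-Time Algorithm and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel learning for the variant of Normalized Cuts that divides the cut of a seeded segment by its internal similarity. Suppose that graphs of any size are drawn from an arbitrary distribution, and that each is labeled by its optimal cut under an unknown convex combination of $d$ non-negative kernels. We give a polynomial-time algorithm that, from $O((d^2+\log(1/\delta))/\varepsilon)$ examples, predicts the *exact* optimal cut on all but an $\varepsilon$ fraction of new graphs with confidence $1-\delta$. No margin or eigengap is assumed. The algorithm never finds the kernel weights. This is unavoidable: even when some weights reproduce every training partition, it is NP-hard to find weights that reproduce any fixed positive fraction of them. We learn a $d(d+1)$-entry matrix that compares pairs of cuts, and predict by finding the cut that wins all its comparisons. The method applies to every ratio of non-negative linear forms with unique optima, given a solver that accepts separate numerator and denominator weights. Finally, on three-vertex graphs $O(d)$ examples suffice with unlimited computation, but statistical query learners making polynomially many queries need the accuracy of nearly $d^2$ examples.

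## 1. Introduction

Normalized Cuts (NCuts) [2] and its relatives partition a graph by minimizing a ratio. The numerator is the similarity lost across the boundary, and the denominator keeps segments from being too small. The result depends on the similarity matrix, or *kernel*, which is hard to design by hand. Mukherjee, Singh, Peng and Hinrichs [1] proposed to learn it from example partitions as a combination of $d$ basis kernels. They worked with the discrete ratio objective, in place of its spectral relaxation. Their method replaces the outer product $\alpha\alpha^T$ of the weight vector by a matrix $Z$, solves a convex program whose dimension depends only on $d$, and rounds $Z$ to a weight vector.

The purpose of learning a kernel is to segment *new* inputs correctly, and [1] leaves open whether this can be guaranteed. Its criterion asks the training partitions to have small ratios. A partition can have a small ratio and still lose to another one. Requiring each training partition to beat all competitors gives exponentially many non-convex quadratic constraints on $\alpha$.

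We settle this question for the one-sided ratio of [3;4], which is the starting point of [1], when the training partitions are optimal for some combination. The passage to a matrix $Z$ turns out to be sufficient, and the rounding step is the obstruction. An unrounded $Z$ defines no kernel, but it does say which of two cuts is better. These comparisons may be cyclic. We show that a cut which wins all of them can nevertheless be found with polynomially many ordinary ratio cut computations. The main **contributions** are:

- **i.** We reduce learning to optimization for ratios of non-negative linear forms, when the labels are unique optima (Theorems 1 and 2). For seeded ratio cuts, ties can be handled as well. This gives a polynomial-time learner whose sample size is $O(d^2/\varepsilon)$ at constant confidence, independently of the size and numerical precision of the graphs (Corollary 1). For arbitrary labels we prove a hinge loss bound that is logarithmic in $d$ (Theorem 3).
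- **ii.** Unless NP = RP, no polynomial-time learner that outputs kernel weights achieves any fixed positive accuracy. This holds for four-vertex graphs and positive semidefinite (PSD) kernels (Theorem 4).
- **iii.** We prove a nearly quadratic lower bound for statistical query learners, on instances whose unrestricted sample complexity is $O(d)$ (Theorem 5). This is evidence, though not a proof, that the exponent in (i) is optimal for polynomial time.

### 1.1. Related Work

Earlier methods for learning NCuts affinities work through random walks or eigenvectors [5;6;7]. They optimize surrogate criteria and do not guarantee exact recovery of the discrete optimum. Lajugie, Arlot and Bach [8] give a large-margin formulation. They note that convexity requires a linear parametrization of the *normalized* matrix, and they go on to drop the normalization. We know of no earlier polynomial-time, distribution-free guarantee in which the unknown weights enter both parts of the ratio.

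For objectives that are *linear* in the weights, the constraints are convex. This case is treated in structured prediction [9] and inverse optimization [10]. Sample bounds independent of the number of outputs are known [11;12], as are optimal online regret bounds [13;14]. The learner of [13] also predicts without committing to a weight vector. For ratios, the linearized score of a candidate depends on the unknown correct answer, so these results supply no prediction rule.

Several of our tools are classical. Comparing ratios by a skew-symmetric bilinear form is the relation between Chew's weighted utility [15] and Fishburn's non-transitive utility [16]. Equilibria of such comparisons are used for learning in [17], and bilinear games are solved through linear optimization oracles in [18]. Pitt and Valiant [19] showed that enlarging a hypothesis class can remove NP-hardness. Our generalization argument follows [20;21], and the online argument follows [22]. The lower bounds use gap amplification for equations, as in [23], and the hidden-direction method of [24;25]. The new ingredients are the prediction procedure of Lemma 2, the resulting reduction, and the hard instances of Section 4.

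## 2. Problem Statement

An *instance* $X$ consists of a vertex set $\mathcal V$, disjoint non-empty seed sets $F,F'\subset\mathcal V$, and symmetric matrices $\kappa^{(1)},\dots,\kappa^{(d)}$ indexed by $\mathcal V$. The matrices have non-negative integer entries, written in binary, and positive diagonals. They need not be PSD. For $a\in\mathbb R^d_{\ge0}$ put

$$
\mathscr C_a(S,T)=\sum_{l=1}^d a_l\sum_{p\in S,\,q\in T}\kappa^{(l)}_{pq}.
$$

A set $S$ is *feasible* if $F\subseteq S\subseteq\mathcal V\setminus F'$. Let $\Delta=\{\alpha\ge 0:\sum_l\alpha_l=1\}$. For $\alpha\in\Delta$, the ratio cut problem minimizes

$$
\rho_\alpha(S)=\frac{\mathscr C_\alpha(S,\bar S)}{\mathscr C_\alpha(S,S)} \tag{1}
$$

over feasible sets. We write $S_\alpha(X)$ for the largest minimizer, which exists by Lemma 1 below.

The symmetrized two-cluster objective in [1] is $\mathscr C_\alpha(\mathcal V,\mathcal V)/\mathscr C_\alpha(S,\bar S)-2$. Its maximizers are minimum cuts, so predicting them is a linear problem. In (1) the normalization does affect the optimal cut.

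**Objective.** The learner receives independent examples $(X,S_{\alpha^*}(X))$. Both $\alpha^*\in\Delta$ and the distribution of $X$ are unknown. The learner must output a predictor, whose *error* is the probability that its answer on a new instance differs from $S_{\alpha^*}(X)$ in at least one vertex.

### 2.1. General ratio problems

In a *ratio problem*, an instance $X$ has a finite non-empty set $\mathcal Y(X)$ of solutions of polynomial encoding length. Each solution $y$ has feature vectors

$$
u(y)\in\mathbb Z_{\ge0}^{d_1},\qquad v(y)\in\mathbb Z_{\ge0}^{d_2}\setminus\{0\}.
$$

The features, and a bound $W\geq 1$ on all their entries over $\mathcal Y(X)$, are computable in polynomial time. A *solver* takes $X$ and positive rational vectors $a,b$, and returns a minimizer of $a^Tu(y)/b^Tv(y)$. We put $D=d_1d_2$.

A finite set of examples $(X,y^\circ)$ is *realizable* if there are positive real vectors $\alpha,\beta$ for which each $y^\circ$ is the unique minimizer of $\alpha^Tu(y)/\beta^Tv(y)$. A distribution is realizable if its finite samples are realizable almost surely.

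**Lemma 1.** *The set $S_\alpha(X)$ exists. Give each feasible set the features*

$$
u(S)=\big(\mathscr C_{e_1}(S,\bar S),\dots,\mathscr C_{e_d}(S,\bar S),1\big),\qquad
v(S)=\big(\mathscr C_{e_1}(S,S),\dots,\mathscr C_{e_d}(S,S)\big).
$$

*This ratio problem has a polynomial-time solver. For each $\alpha\in\Delta$, every finite set of examples $(X,S_\alpha(X))$ is realizable.*

**Proof.** For $a,b\ge0$ and $\lambda\ge0$,

$$
\mathscr C_a(S,\bar S)-\lambda\mathscr C_b(S,S)=\mathscr C_{a+\lambda b}(S,\bar S)-\lambda\mathscr C_b(S,\mathcal V). \tag{2}
$$

The right side is a cut function plus a sum of vertex terms. It is therefore submodular, and one minimum $s$–$t$ cut minimizes it over feasible sets. The last numerator feature only adds a constant. Binary search on $\lambda$ now gives a solver, as in [4].

Take $a=b=\alpha$ and $\lambda=\min\rho_\alpha$. The minimizers of (1) are exactly those of (2), so they are closed under union. Since the diagonals are positive, the largest minimizer has a strictly larger denominator than the others. For small $\theta>0$ it is thus the unique minimizer of $(\mathscr C_\alpha(S,\bar S)+\theta)/\mathscr C_\alpha(S,S)$. One $\theta$ serves for finitely many instances. The finitely many strict inequalities persist when zero weights are made slightly positive. ∎

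## 3. Pairwise Comparisons & a Linear Relaxation

For $x=(x_u,x_v)$ and $x'=(x'_u,x'_v)$ in $\mathbb R^{d_1}\times\mathbb R^{d_2}$, and $Z\in\mathbb R^{d_1\times d_2}$, define

$$
G(x,x')=x_u{x'_v}^{T}-x'_ux_v^T,\qquad B_Z(x,x')=\langle Z,G(x,x')\rangle .
$$

When a solution $y$ appears as an argument, it stands for $(u(y),v(y))$. The form $B_Z$ is bilinear and skew-symmetric. If $Z=\alpha\beta^T$, then $B_Z(y,y^\circ)>0$ says exactly that $y^\circ$ has a smaller ratio than $y$. For any $Z$, we say that $y^\circ$ *beats* $y$ when this inequality holds. Inequalities between a matrix or vector and a number are entrywise.

We use the central-cut ellipsoid method with rounding [26, Theorem 3.2.1] in the following form.

**Ellipsoid procedure.** *Given $m$ and rationals $R\ge1\ge r>0$, a deterministic procedure runs for $O(m^2\log(2mR/r))$ steps. In each step it names a rational point $x\in\mathbb R^m$ of polynomial length and receives a non-zero rational linear function $g$. It runs in polynomial time. No cube of side $r$ inside $[-R,R]^m$ satisfies all of the resulting inequalities $g(\xi)\ge g(x)$.*

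We first explain how to predict from a rational matrix $Z\ge1$. Let $\zeta$ be its largest entry.

### Algorithm (prediction)

**Step 1.** Start the ellipsoid procedure with $m=d_1+d_2$, $R=W+1$ and $r=1/(2D\zeta W)$. Let $\Lambda=\emptyset$.

**Step 2.** At each point $x$ that it names, put $a=Zx_v$ and $b=Z^Tx_u$, and answer as follows.

- **(a)** If some $a_i\le0$, return $g(\xi)=(Z\xi_v)_i$. Otherwise, if some $b_i\le0$, return $g(\xi)=(Z^T\xi_u)_i$.
- **(b)** If $a,b>0$, call the solver with $a,b$ and add its answer $y$ to $\Lambda$. Return $g(\xi)=B_Z(y,\xi)$ if $B_Z(y,x)\le0$, and $g(\xi)=B_Z(\xi,x)$ otherwise.

**Step 3.** Output the element of $\Lambda$ that beats all the others. If there is none, output any solution.

Each $g$ is non-zero, because $Z\ge1$, $v(y)\ne0$, and $a,b>0$ in case (b). The algorithm takes polynomial time with polynomially many solver calls.

**Lemma 2.** *Let $y^\circ\in\mathcal Y(X)$. If $B_Z(y,y^\circ)\ge1$ for every $y\in\Lambda\setminus\{y^\circ\}$, then the output is $y^\circ$.*

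**Proof.** By skew-symmetry, at most one element of $\Lambda$ beats all the others. It therefore suffices to show that $y^\circ\in\Lambda$. Suppose not, and consider the cube

$$
Q=\big(u(y^\circ)+[0,r]^{d_1}\big)\times\big(v(y^\circ)-[0,r]^{d_2}\big)\subseteq[-R,R]^m .
$$

We show that every $\xi\in Q$ satisfies every inequality issued, which is a contradiction.

We have $Z^T\xi_u\ge0$. Since $v(y^\circ)$ is a non-zero, non-negative integer vector, we also have $Z\xi_v\ge1-r\zeta d_2>0$. So in case (a), $g(\xi)\ge0\ge g(x)$.

Consider case (b) with $B_Z(y,x)\le0$. Since $y\neq y^\circ$,

$$
g(\xi)=B_Z(y,\xi)\ge B_Z(y,y^\circ)-2rD\zeta W\ge0\ge g(x).
$$

Finally, suppose that $B_Z(y,x)=a^Tu(y)-b^Tv(y)>0$. The minimum ratio for the weights $a,b$ then exceeds one, so the ratio of $y^\circ$ does too. Hence

$$
g(\xi)=a^T\xi_u-b^T\xi_v\ge a^Tu(y^\circ)-b^Tv(y^\circ)>0=B_Z(x,x)=g(x).\qquad∎
$$

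It remains to find a matrix under which the correct solutions win. To an example $(X,y^\circ)$ associate the polyhedron

$$
P(X,y^\circ)=\big\{Z\ge2:\ B_Z(y,y^\circ)\ge\|G(y,y^\circ)\|_{\max}\ \text{ for all }y\in\mathcal Y(X)\big\}, \tag{3}
$$

where $\|\cdot\|_{\max}$ is the largest absolute entry. This right side lets us enforce strict comparisons without computing second-best solutions.

### Algorithm (training)

**Step 1.** Discard fewer than $2D$ examples, so that the number $N'$ remaining is a multiple of $2D$.

**Step 2.** Compute the lexicographically smallest point $\hat Z$ of $\bigcap_jP(X_j,y_j^\circ)$.

**Step 3.** Return the prediction algorithm with the matrix $\hat Z$.

**Theorem 1.** *Consider any ratio problem and any realizable distribution. Training and prediction take polynomial time with polynomially many solver calls. For $\varepsilon,\delta\in(0,1)$ and*

$$
N\ge\frac{5d_1d_2+2\ln(1/\delta)}{\varepsilon}
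$$

*examples, the predictor has error at most $\varepsilon$ with probability at least $1-\delta$.*

**Proof.** *Feasibility.* If $\alpha,\beta$ realize the sample, a large multiple of $\alpha\beta^T$ lies in every polyhedron (3). Their intersection is a non-empty polyhedron contained in $\{Z\ge2\}$. It thus has a lexicographic minimum, which is a vertex.

*Running time.* A matrix $Z\ge2$ lies in (3) if and only if $B_{Z'}(y,y^\circ)\ge0$ for all $y$ and all $2D$ matrices $Z'$ obtained by changing one entry of $Z$ by $\pm1$. For such a $Z'$,

$$
B_{Z'}(y,y^\circ)=a^Tu(y)-b^Tv(y),\qquad a=Z'v(y^\circ)>0,\quad b=Z'^Tu(y^\circ).
$$

If $u(y^\circ)=0$, this is non-negative for every $y$. Otherwise $b>0$, and it is non-negative for every $y$ exactly when it is so for the solver's answer. We therefore have a separation oracle for a polyhedron whose inequalities have polynomial encoding length. By the equivalence of separation and optimization [26, Theorem 6.4.9], linear functions can be minimized over it in polynomial time. Its vertices have polynomial length, so the objective $(1,\theta,\theta^2,\dots)$ selects $\hat Z$ for a suitably small $\theta>0$ of polynomial length.

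*Correct predictions.* For a realizable example and $y\ne y^\circ$, the integer matrix $G(y,y^\circ)$ is non-zero. So $Z\in P(X,y^\circ)$ implies $B_Z(y,y^\circ)\ge1$ for all $y\ne y^\circ$, and Lemma 2 applies. The error of the predictor with matrix $Z$ is therefore at most

$$
V(Z)=\Pr[Z\notin P(X,y^\circ)].
$$

*Generalization.* The set $L$ of matrices $Z\ge2$ that lexicographically precede $\hat Z$ is convex and misses the intersection of the training polyhedra. By Helly's theorem, some at most $D+1$ of these convex sets have empty intersection. One of them is $L$, since all the others contain $\hat Z$. Hence there are at most $D$ examples such that every subsample containing them also has lexicographic minimum $\hat Z$.

Split the sample into $2D$ equal blocks. For each set $I$ of $D$ blocks, let $Z_I$ be the lexicographic minimum for those blocks. We have shown that $\hat Z=Z_I$ for some $I$. For fixed $I$, the other $N'/2$ examples are independent of $Z_I$. The probability that $V(Z_I)>\varepsilon$ while $Z_I$ satisfies all of them is at most $e^{-\varepsilon N'/2}$. Consequently,

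$$
\Pr[V(\hat Z)>\varepsilon]\le4^De^{-\varepsilon(N-2D)/2}\le\delta.\qquad∎
$$

Lemma 1 now gives our main result for cuts.

**Corollary 1.** *For every $\alpha^*\in\Delta$ and every distribution of instances, the map $X\mapsto S_{\alpha^*}(X)$ can be learned to error $\varepsilon$ with confidence $1-\delta$ from $\lceil(5d(d+1)+2\ln(1/\delta))/\varepsilon\rceil$ examples. Training and prediction are deterministic and take time polynomial in their input lengths.*

Theorem 1 also covers the original two-way objective of [2]. Optimizing that objective is NP-hard even for a known kernel, so this statement is relative to a solver.

**Corollary 2.** *Suppose that each graph is labeled by its optimal two-way Shi–Malik normalized cut under $\alpha^*\in\Delta$, and that this bipartition is almost surely unique. Then $O((d^3+\log(1/\delta))/\varepsilon)$ examples suffice. Training and prediction take polynomial time given an exact solver for sparsest cut with general demands.*

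**Proof.** Write $\mathrm{vol}_l(S)=\mathscr C_{e_l}(S,\mathcal V)$. Give the bipartition $\{S,\bar S\}$ the features

$$
u_l=\mathscr C_{e_l}(S,\bar S),\qquad v_{ll'}=\mathrm{vol}_l(S)\mathrm{vol}_{l'}(\bar S)+\mathrm{vol}_{l'}(S)\mathrm{vol}_l(\bar S).
$$

With $\beta_{ll'}=\alpha^*_l\alpha^*_{l'}$, the ratio ${\alpha^*}^Tu/\beta^Tv$ equals the normalized cut up to a factor independent of $S$. Perturbing zero weights shows that finite samples are realizable. For any $b>0$, the denominator $b^Tv$ is a sum of non-negative symmetric demands over separated pairs. The required solver is thus a sparsest cut solver. ∎

The same predictor works when the instances are chosen adversarially.

**Theorem 2.** *Suppose that examples arrive one at a time, that every prefix is realizable, and that all features are bounded by a known $W$. A deterministic learner that predicts each label before seeing it makes $O(D^3\log(2DW))$ mistakes in total. Each round takes polynomial time with polynomially many solver calls.*

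**Proof.** Fix a prefix. Consider the inequalities $Z\ge2$ and $\langle Z,G(y,y^\circ)\rangle\ge2$, over its examples and all $y\ne y^\circ$. They are feasible, and their coefficients are integers of absolute value at most $W^2$. By Cramer's rule there is a solution $Z_0$ with entries at most $(2DW^2)^D$. Put $r=1/(DW^2)$. Throughout the cube $Z_0+[0,r]^D$, we have $Z\ge1$ and $B_Z(y,y^\circ)\ge1$ for all these pairs.

Run the ellipsoid procedure in dimension $D$ with this $r$ and $R=(2DW^2)^D+1$. If its current point $Z$ has an entry below one, return that coordinate function. Otherwise, predict with $Z$ until a mistake occurs. Lemma 2 then supplies $y\in\Lambda\setminus\{y^\circ\}$ with $B_Z(y,y^\circ)<1$. Return $g=\langle\cdot,G(y,y^\circ)\rangle$, which is non-zero by realizability.

Every inequality issued holds on the cube, so the procedure never completes its $O(D^3\log(2DW))$ steps. Each mistake uses one step. ∎

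### 3.1. Relationship to max-margin learning

Hand-drawn partitions need not be optimal for any kernel. For linear objectives, the usual response is to compete with a structured hinge loss [9]. Here the analogous loss is not convex in $\alpha$, but we can still compete with its global minimum.

In this subsection $d\ge2$, and the kernels are rational and scaled so that the entries of each sum to at most one. We drop the constant feature of Lemma 1, so $u(S),v(S)\in[0,1]^d$. For any loss $\ell$ between cuts and any $\gamma>0$, define

$$
H_\gamma(\alpha;X,S^\circ)=\max_{S\text{ feasible}}\Big[\ell(S,S^\circ)-\tfrac1\gamma B_{\alpha\alpha^T}(S,S^\circ)\Big].
$$

The margin term is $B_{\alpha\alpha^T}(S,S^\circ)=\mathscr C_\alpha(S,S)\,\mathscr C_\alpha(S^\circ,S^\circ)\,(\rho_\alpha(S)-\rho_\alpha(S^\circ))$.

**Theorem 3.** *Given $T$, a randomized polynomial-time online learner has the following guarantee. For every sequence of $T$ instances scaled as above, with arbitrary feasible labels $S_t^\circ$, and simultaneously for all $\ell$ and $\gamma$, its predictions $\hat S_t$ satisfy*

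$$
\sum_{t=1}^T\mathbb E\,\ell(\hat S_t,S_t^\circ)\le\min_{\alpha\in\Delta}\sum_{t=1}^TH_\gamma(\alpha;X_t,S_t^\circ)+O\Big(\frac{\sqrt{T\log d}}\gamma\Big).
$$

**Proof.** The learner keeps a non-negative $d\times d$ matrix $Z=Z_t$ whose entries sum to one. To predict, it runs $K=dT$ steps of online projected gradient ascent on $[0,1]^{2d}$. At the iterate $x_i$ it finds a feasible $S_i$ minimizing $B_Z(S,x_i)$, using (2). It then takes the linear gain

$$
g_i(\xi)=B_Z(S_i,\xi)+B_Z(\xi,x_i).
$$

The gradient has norm at most $2$ and the domain has diameter $\sqrt{2d}$, so the regret is $O(\sqrt{dK})$ [27]. For every feasible $S^\circ$, the choice of $S_i$ gives

$$
g_i(S^\circ)-g_i(x_i)=B_Z(S_i,S^\circ)+B_Z(S^\circ,x_i)-B_Z(S_i,x_i)\ge B_Z(S_i,S^\circ).
$$

The learner predicts a uniformly random $S_i$. After seeing the label, it forms $G_t=K^{-1}\sum_iG(S_i,S_t^\circ)$. The regret bound gives $\langle Z_t,G_t\rangle\le O(T^{-1/2})$.

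The entries of $G_t$ lie in $[-1,1]$. The learner updates $Z_t$ by multiplicative weights on its $d^2$ entries, with gains $G_t$. This has regret $O(\sqrt{T\log d})$ against every probability vector on the entries [28], and in particular against $\alpha\alpha^T$. Thus

$$
\sum_t\mathbb E\,B_{\alpha\alpha^T}(\hat S_t,S_t^\circ)=\sum_t\langle\alpha\alpha^T,G_t\rangle\le O(\sqrt{T\log d}).
$$

The claim follows from $\ell(S,S_t^\circ)\le H_\gamma(\alpha;X_t,S_t^\circ)+B_{\alpha\alpha^T}(S,S_t^\circ)/\gamma$. ∎

## 4. Lower Bounds

The learner of Corollary 1 returns no kernel, and it uses about $d^2$ examples for $d$ unknown weights. We now examine whether either feature can be removed. Both arguments use very small graphs.

**Lemma 3.** *Let $k\in\{2,3\}$, and let $u_i\in\mathbb Z^d$ and $v_i\in\mathbb Z^d_{>0}$ for $1\le i\le k$. In polynomial time one can build an instance with $k+1$ vertices, PSD kernels and feasible sets $S_1,\dots,S_k$ with the following property. For every $\alpha\in\Delta$, the minimizers of $\rho_\alpha$ are exactly the $S_i$ for which $u_i^T\alpha/v_i^T\alpha$ is smallest.*

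**Proof.** Adding the same multiple of $v_i$ to each $u_i$ shifts all ratios equally, so assume $u_i\ge1$. Let $W$ be the largest entry of these vectors. Put $c_i=(2W)^i$ and $u_0=v_0=0$. Take vertices $p_0,\dots,p_k$ with $F=\{p_0\}$ and $F'=\{p_k\}$. Writing the $d$ kernel values as a vector, set, for $1\le i\le k$,

$$
\kappa(p_{i-1},p_i)=c_iu_i,\qquad \kappa(p_{i-1},p_{i-1})=5W(c_iv_i-c_{i-1}v_{i-1})-2c_{i-1}u_{i-1}.
$$

Set $\kappa(p_k,p_k)=c_ku_k$, extend symmetrically, and let all other entries be zero. Since $c_{i-1}W=c_i/2$, the diagonal entry at $p_{i-1}$ is at least $(5W/2-1)c_i\ge(W+1/2)c_i$. This bounds the sum of the other entries in its row. The kernels are thus diagonally dominant, and hence PSD.

The set $S_i=\{p_0,\dots,p_{i-1}\}$ has cut vector $c_iu_i$ and internal similarity vector $5Wc_iv_i$. So $\rho_\alpha(S_i)=u_i^T\alpha/(5Wv_i^T\alpha)$. The only other feasible set is $\{p_0,p_2\}$, when $k=3$. It has a larger cut and a smaller denominator than $S_3$. ∎

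For example, take $u_1=(3,2)$, $u_2=(4,1)$ and $v_1=v_2=(1,1)$, and let the first kernel supply the label $S_1$. Minimizing the ratio of this training cut selects the second kernel, which predicts $S_2$. So that criterion can fail even on noiseless data.

On $\Delta$, constants are linear forms. This lets us encode quadratic conditions.

**Lemma 4.** *Let $f,g,h$ be integer linear forms, let $q=h-fg$, and let $\tau>0$ be rational. The following instances with PSD kernels can be built in polynomial time. The assertions hold for all $\alpha\in\Delta$.*

- *(a) A three-vertex instance whose unique minimizer is $S_1$ if $q(\alpha)<0$, and $S_2$ if $q(\alpha)>0$.*
- *(b) A four-vertex instance in which $S_2$ is the unique minimizer if $q(\alpha)=0$, and is not a minimizer if $|q(\alpha)|>\tau$.*

**Proof.** Choose an integer $M$ larger than every absolute coefficient of $g$, so that $1\le g+M\le2M$ on $\Delta$. Put $\tau'=\tau/(2M)$ and

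$$
r_1=\frac{h+Mf}{g+M},\qquad r_2=\frac{h+(M+1)f-\tau'}{g+M+1},\qquad r_3=\frac f1 .
$$

Then

$$
r_1-r_3=\frac q{g+M},\qquad r_2-r_3=\frac{q-\tau'}{g+M+1},\qquad r_2-r_1=\frac{-q-\tau'(g+M)}{(g+M)(g+M+1)} .
$$

For (a), apply Lemma 3 to $r_1,r_3$. For (b), apply it to $r_1,r_2,r_3$, after scaling both parts of $r_2$ to have integer coefficients. ∎

### 4.1. Recovering the weights

**Theorem 4.** *Fix a rational $\varepsilon\in(0,1)$. Given labeled four-vertex instances with PSD kernels, with $d$ part of the input, it is NP-hard to distinguish the following cases.*

- *Some $\alpha\in\Delta$ makes every label the unique minimizer.*
- *Every $\alpha\in\Delta$ makes at most an $\varepsilon$ fraction of the labels minimizers.*

*Hence, unless NP = RP, no polynomial-time learner that outputs rational weights $\alpha\in\Delta$ attains error below $1-\varepsilon$ with probability $2/3$ in the setting of Corollary 1.*

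**Proof.** A Label Cover instance is a left-regular bipartite graph with an alphabet $\Sigma$ and a map $\pi_{zz'}:\Sigma\to\Sigma$ on each edge $(z,z')$. An assignment satisfies the edge if $\pi_{zz'}$ sends the symbol of the left vertex $z$ to that of $z'$. For every $s>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every assignment satisfies less than an $s$ fraction of the edges [29;30]. Take $s=\varepsilon^2/256$.

Let there be $n$ vertices. Use one kernel for each pair $(z,\sigma)$ of a vertex and a symbol, and write $\mu_z(\sigma)=n\alpha_{z,\sigma}$. Let $E_1,\dots,E_J$ list the forms

$$
\mu_z(\Sigma)-1\quad\text{for all vertices }z,\qquad
\mu_{z'}(\sigma)-\mu_z(\pi_{zz'}^{-1}(\sigma))\quad\text{for all edges and symbols}.
$$

Put $K=\lceil2J/\varepsilon\rceil$, $\eta=\varepsilon/32$ and $\tau=\eta/((J+1)(K+1)^J)$. For every left vertex $z$, subset $A\subseteq\Sigma$ and $t\in\{1,\dots,K\}$, apply Lemma 4(b) to

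$$
q_{z,A,t}=\sum_{j=1}^Jt^jE_j-\mu_z(A)\,\mu_z(\Sigma\setminus A),
$$

and give the instance the label $S_2$. This construction has polynomial size.

If a satisfying assignment exists, let each $\mu_z$ be the point mass at its symbol. Then $\alpha\in\Delta$ and every $q_{z,A,t}$ vanishes. This is the first case.

Conversely, suppose that some $\alpha\in\Delta$ makes more than an $\varepsilon$ fraction of the labels minimizers. Call $(z,A)$ *good* if $|q_{z,A,t}|\le\tau$ for at least $J+1$ values of $t$. Since $J/K\le\varepsilon/2$, more than an $\varepsilon/2$ fraction of the pairs are good.

Each Lagrange basis polynomial on $J+1$ distinct integers in $[1,K]$ has coefficients of absolute value at most $(K+1)^J$. Interpolating in $t$ at a good pair therefore gives

$$
|E_j|\le\eta\ \text{ for all }j,\qquad \mu_z(A)\,\mu_z(\Sigma\setminus A)\le\eta .
$$

In particular, every total mass $m_z=\mu_z(\Sigma)$ lies in $[1-\eta,1+\eta]$. Moreover, every good pair satisfies

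$$
(\mu_z(A)-m_z/2)^2\ge m_z^2/4-\eta\ge1/8.
$$

Call a left vertex *heavy* if one of its symbols has mass at least $\varepsilon/16$. If $z$ is not heavy and $A$ is uniformly random, then

$$
\mathbb E(\mu_z(A)-m_z/2)^2=\tfrac14\sum_\sigma\mu_z(\sigma)^2\le\varepsilon/32 .
$$

By Markov's inequality, at most an $\varepsilon/4$ fraction of the pairs $(z,A)$ at this vertex are good. So more than an $\varepsilon/4$ fraction of the left vertices are heavy.

Give each left vertex a symbol of largest mass, and give each right vertex $z'$ a random symbol from $\mu_{z'}/m_{z'}$. An edge at a heavy vertex is satisfied with probability at least $(\varepsilon/16-\eta)/2=\varepsilon/64$. By left-regularity, some assignment satisfies at least an $s$ fraction of the edges. This proves the hardness claim.

For the last assertion, run the learner on the uniform distribution over these examples and check its output on all of them. This distinguishes the two cases with one-sided error. ∎

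The optimality results of [1] concern a quadratic surrogate, so they do not conflict with Theorem 4. The theorem shows that, in the worst case, no efficient rounding of our matrix $\hat Z$ to kernel weights can preserve its predictions, unless NP = RP.

### 4.2. The number of examples

A *statistical query* learner accesses the labeled distribution through an oracle. It submits a $[0,1]$-valued function of an example. If the function has mean $p$, the oracle $\mathrm{VSTAT}(N)$ may return any value within $\max\{1/N,\sqrt{p(1-p)/N}\}$ of $p$. This models the accuracy available from $N$ examples [24].

On three-vertex instances, $S_\alpha(X)$ is decided by the sign of one quadratic polynomial in $\alpha$. This class has VC dimension $O(d)$ [31]. So at constant error and confidence, $O(d)$ examples suffice for a learner that can search for consistent weights.

**Theorem 5.** *Fix $\eta\in(0,1)$ and let $d\to\infty$. Consider any learner that accesses its data only through at most $\exp(d^{\eta/5})$ queries to $\mathrm{VSTAT}(d^{2-\eta})$, and outputs a predictor of any form. There are $\alpha^*\in\Delta$, a distribution of three-vertex instances with PSD kernels, and valid oracle answers for which its error is at least $1/2-o(1)$ with probability $1-o(1)$.*

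**Proof.** Put $k=d-1$, $\omega=k^{-1/2}$ and $\nu=k^{-1/2+\eta/5}$, so that $\nu^2\le\omega\le\nu$. By Hoeffding's inequality and a union bound, there is a set $\mathcal W\subset\{\pm\omega\}^k$ of $\lfloor\exp(k^{2\eta/5}/5)\rfloor$ unit vectors whose pairwise inner products have absolute value at most $\nu$.

*The distributions.* Let $\sigma$ be a uniform sign, let $s$ be uniform on $[\omega,2\omega]$, and let $b$ be uniform on $[1,(\sqrt{21}-1)/2]$, all independent. Note that $\mathbb Eb^2=2$. For $y=\pm1$, let $A_y$ be the equal mixture of the laws of $(\sigma b,\sigma ys)$ and $(\sigma s,\sigma yb)$. Under $A_y$, both coordinates have absolute value at least $\omega$, and their product has sign $y$.

For $w\in\mathcal W$, define a law $P_w$ of triples $(a,a',y)$ with $a,a'\in\mathbb R^k$ as follows. The sign $y$ is uniform. Given $y$, the pair $(w^Ta,w^Ta')$ has law $A_y$. The components of $a,a'$ orthogonal to $w$ are independent standard Gaussians. Under the reference law $P_0$, the vectors $a,a'$ are standard Gaussians and $y$ is uniform, all independent.

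Round $2ka$ and $2ka'$ to nearest integer vectors $\hat a$ and $\hat a'$. This changes their inner products with $w$ by at most $\sqrt k/2<2k\omega$, so under $P_w$ the signs are preserved. Apply Lemma 4(a) with

$$
h=0,\qquad f(\alpha)=\sum_{i\le k}\hat a_i(\alpha_i-2\alpha_d),\qquad g(\alpha)=\sum_{i\le k}\hat a'_i(\alpha_i-2\alpha_d).
$$

Use the label $S_1$ if $y=1$, and $S_2$ otherwise. Under $P_w$, this label is the unique minimizer for $\alpha^*\propto(2+w_1,\dots,2+w_k,1)$. The map from triples to examples does not depend on $w$, so we may regard queries as functions of triples.

*Correlations.* Let $\mathsf h_i$ be the orthonormal Hermite polynomials, and put $c_y(i,j)=\mathbb E_{(z,z')\sim A_y}[\mathsf h_i(z)\mathsf h_j(z')]$. These coefficients have the following properties.

- They vanish when $i+j$ is odd, by the symmetry in $\sigma$.
- They are $O(\omega)$ when $i+j=2$, since $\mathbb Ez^2=\mathbb Ez'^2=1+O(\omega^2)$ and $\mathbb Ezz'=O(\omega)$.
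- They are $O(1)$ when $i+j=4$, since $A_y$ is supported in $[-2,2]^2$.
- Their squares sum to $O(1/\omega)$. This follows from Parseval's identity, since $A_y$ has density $O(1/\omega)$ on that square.

The likelihood ratio is $L_w=dP_w/dP_0=\sum_{i,j}c_y(i,j)\mathsf h_i(w^Ta)\mathsf h_j(w^Ta')$. For a standard Gaussian $a$, the expectation $\mathbb E[\mathsf h_i(w^Ta)\mathsf h_j(w'^Ta)]$ equals $(w^Tw')^i$ if $i=j$ and is zero otherwise. Hence in $L^2(P_0)$, for distinct $w,w'\in\mathcal W$ and an absolute constant $C$,

$$
|\langle L_w-1,L_{w'}-1\rangle|=O(\omega^2\nu^2+\nu^4+\nu^6/\omega)\le C\nu^4,\qquad \|L_w-1\|^2\le C\sqrt k. \tag{4}
$$

*One query.* Put $\gamma=2C\nu^4$. Let a query have mean $p_0$ under $P_0$ and mean $p_w$ under $P_w$. Its variance under $P_0$ is at most $p_0(1-p_0)$. For any $\mathcal U\subseteq\mathcal W$ with $|\mathcal U|\ge k^{5/2}\ge\sqrt k/\nu^4$, Cauchy–Schwarz and (4) give

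$$
\Big|\frac1{|\mathcal U|}\sum_{w\in\mathcal U}(p_w-p_0)\Big|^2\le p_0(1-p_0)\Big(C\nu^4+\frac{C\sqrt k}{|\mathcal U|}\Big)\le\gamma\,p_0(1-p_0).
$$

Apply this separately to the large positive and the large negative deviations. It follows that all but $2k^{5/2}$ vectors $w$ satisfy

$$
|p_w-p_0|^2\le\gamma\,p_0(1-p_0)\le\gamma\,p_w(1-p_w)+\gamma|p_w-p_0|. \tag{5}
$$

For these vectors, $|p_w-p_0|\le\max\{2\gamma,\sqrt{2\gamma p_w(1-p_w)}\}$. For large $d$ we have $2\gamma\le d^{\eta-2}$, so $p_0$ is a valid answer under $P_w$.

*The learner.* Let the oracle answer $p_0$ whenever this is valid, and the true mean otherwise. Fix the learner's random choices, and consider its run when every answer is $p_0$. Treat the error of the resulting predictor as one more query. Its mean under $P_0$ is at least $1/2$, since the label is then independent of the instance.

At most $2k^{5/2}(\exp(d^{\eta/5})+1)=o(|\mathcal W|)$ vectors violate (5) for one of these queries. For every other $w$, the learner follows the same run under $P_w$ and has error at least $1/2-\sqrt\gamma$. Averaging over its random choices gives a single $w$ for which this happens with probability $1-o(1)$. ∎

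## Conclusions

Seeded ratio cuts that are optimal under an unknown combination of $d$ non-negative kernels can be learned in polynomial time, from a number of examples that does not depend on the graphs. The lifted matrix considered in [1] suffices for this, provided that it is used to compare cuts directly. Recovering useful weights is NP-hard. The same approach reduces learning to optimization for other ratio objectives with unique optima.

Two questions remain. Our nearly quadratic lower bound applies only to statistical query learners, and it would be of interest to derive it for all polynomial-time learners from a standard hardness assumption. We have also not treated sums of many ratios, such as multiway NCuts with a growing number of clusters.
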